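\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\F}{\mathcal{F}}

\title{Posterior Sampling Is Minimax Optimal within a Factor of Three for Heterogeneous Multi-Agent Bandits with Adaptive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents who face different $K$-armed bandits, communicate over a network, and have side information about how their good arms are related. Rewards may adapt to past play. For every finite class of benchmarks, every network, every activity schedule and every horizon, we characterize the minimax expected regret within a factor of three. It is the largest Bayesian regret of one decentralized rule, in which each agent forwards what it has heard and pulls a sample from its own posterior. With a suitable prior, this rule matches all the individual and group guarantees of any other policy at once, within the same factor. As a special case, we obtain a martingale formula for the minimax regret of adversarial contextual bandits with any finite policy class. We also derive explicit rates, tight up to absolute constants, for context unaware and partially context aware agents.
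\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB), a learner sees only the reward of the arm it pulls, and so must pay to explore. Agents who face the same MAB can share this cost. When their MABs differ, the gain depends on what they know about each other and on who can talk to whom. Chawla, Vial, Shakkottai and Srikant \cite{cvss} examined this dependence for $N$ gossiping agents, each of whom learns one of $M$ stochastic bandits. They considered two scenarios. \emph{Context unaware} agents do not know who shares their bandit, and \emph{partially context aware} agents know $r-1$ others who do. Each scenario has its own algorithm, and the upper and lower bounds do not match.\\

These scenarios are two cases of a general question: \emph{given the agents' side information and their network, what is the smallest regret they can guarantee, and how should they use what they hear?} We answer it, within a factor of three, for rewards that are arbitrary and may react to past play.\\

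{\bf Problem Motivation:} Consider a firm whose branches each choose among $K$ suppliers. Service differs between branches, and a supplier may change its effort after receiving an order. The firm might know that branches in one region are best served by one supplier, or that a few suppliers are enough for all branches. Each such statement describes a set of assignments of suppliers to branches, with which the firm wants to compete. Branches order at different times and exchange reports irregularly. There are too many combinations of knowledge and communication to analyze one at a time.

\subsection{Key Contributions}
{\bf Algorithm and upper bound:} In Algorithm \ref{alg:ps}, each agent runs Thompson sampling \cite{thompson} on everything that has reached it. For a suitable common prior, its worst-case regret is at most its largest Bayesian regret, up to an arbitrarily small error (Theorem \ref{thm:upper}). No shared randomness is needed.\\

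{\bf Lower bound:} Our main contribution is the converse. If Algorithm \ref{alg:ps} has Bayesian regret $R$ under some prior, then \emph{every} policy has regret at least $R/3$ in some environment (Theorem \ref{thm:lower}). This holds for all side information, networks and horizons, with no logarithmic or additive terms. Together, the two theorems remove the optimization over decentralized policies from the minimax problem (Corollary \ref{cor:main}).\\

{\bf Contextual bandits:} When one agent acts per round and everything is shared, the model is the adversarial contextual bandit. For every finite policy class, its minimax regret lies between one sixth and one half of the largest relative variation of a belief martingale (Theorem \ref{thm:mart}).\\

{\bf Explicit rates:} For the side information of \cite{cvss} with any $M\ge2$, the minimax group regret is $\Theta(N\min\{T,\sqrt{(K/r+\log K)T}\})$, whatever gossip takes place between groups (Theorem \ref{thm:groups}). We also treat every class of unknown coalitions (Theorem \ref{thm:coal}) and every class that is symmetric in the arms (Theorem \ref{thm:sym}).\\

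{\bf Scope:} Regret is measured in expectation against a benchmark fixed in advance. The prior in Theorem \ref{thm:upper} comes from a fixed point theorem, and we make no claim about running time or message length. Our upper bounds cover bounded i.i.d.\ rewards, but our lower bounds use adaptivity. In particular, they do not close the gap in \cite{cvss} for i.i.d.\ rewards.

\subsection{Related Work}
The closest general result that we know is due to Foster, Rakhlin, Sekhari and Sridharan \cite{frss}. They bound a high-probability version of adversarial regret on both sides by a decision-estimation coefficient. Their feedback model is more general than ours, but it has one learner, and their upper bound involves the logarithm of the number of policies while their lower bound does not. For assignments of arms to agents, this logarithm can be of order $N$. The EXP4 bound \cite{exp4} is nearly tight for the worst class of a given size \cite{ito,chase}, and sharper bounds are known for particular classes \cite{eldowa}. To our knowledge, no constant-factor characterization for every class was known, even for one learner.

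Bounding Bayesian regret and passing to adversarial regret by duality is an established method \cite{rvr,bdkp,ls}. Theorem \ref{thm:upper} is a decentralized version of it. Theorem \ref{thm:lower} shows that, in our model, restricting this method to Thompson sampling never loses more than a factor of three. Appendix \ref{app:related} discusses other work and credits the ideas used in the proofs.

\section{Problem Setup}\label{sec:setup}
There are $N$ agents, $K\ge2$ arms and $T$ rounds. Round $t$ has four steps.
\begin{enumerate}
\item A \emph{configuration} $G_t$ is drawn. It consists of a set of active agents and a set of directed links. Each agent learns whether it is active and which links touch it.
\item Messages, of unrestricted size, are sent simultaneously along the links.
\item The environment chooses $X_t^{(i)}\in[0,1]^K$ for each active agent $i$.
\item Each active agent $i$ pulls an arm $I_t^{(i)}$ and observes $X_t^{(i)}(I_t^{(i)})$.
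\end{enumerate}
A known \emph{network model} assigns to each sequence $(G_1,\dots,G_{t-1})$ a finite nonempty set of laws for $G_t$, and the environment selects one of them. This covers fixed graphs, gossip according to any gossip matrix at any prescribed times, and random or adversarial arrivals.\\

An agent's \emph{record} contains everything it has seen, sent, pulled or drawn at random. A \emph{policy} $\A$ specifies each agent's messages and pulls as randomized functions of its record, with fresh coins that are independent across agents. An \emph{environment} may be randomized. It may use all records and all configurations drawn so far, but not coins that are yet to be tossed. Thus the agents have no secret channels. Hiding their own past coins would not help them, since these can be resampled from their conditional law \cite{kuhn}.\\

A \emph{benchmark} $\sigma$ specifies a vector $\sigma_t^{(i)}\in[0,1]^K$ for each round and agent. Define
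\[
\mathrm{Reg}(\sigma)=\sum_{t=1}^T\ \sum_{i\text{ active}}\ \sum_{k=1}^K\sigma_t^{(i)}(k)\Big(X_t^{(i)}(k)-X_t^{(i)}(I_t^{(i)})\Big).
\]
The main example is an \emph{assignment} of one arm to each agent, where $\sigma_t^{(i)}$ is the indicator vector of that arm. This gives the group regret. A \emph{partial assignment} has $\sigma_t^{(i)}=0$ for agents outside some coalition, and gives the regret of that coalition, which may be a single agent. Randomized and time-varying benchmarks are also allowed.

Side information is a known finite nonempty set $\Sigma$ of benchmarks. We write
\[
R_\A(\sigma)=\sup_{\text{environments}}\E[\mathrm{Reg}(\sigma)],\qquad R^*(\Sigma)=\inf_\A\max_{\sigma\in\Sigma}R_\A(\sigma).
\]
All constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{\emph{Posterior Sampling} Algorithm}

\subsection{Key Algorithmic Principles}
{\bf Common prior -} Let $\mathcal E$ be the finite set of deterministic environments whose rewards are in $\{0,1\}$ and whose choices depend only on the configurations and pulls so far. A \emph{prior} is a distribution $\mu$ on $\Sigma\times\mathcal E$. All agents use the same prior.\\

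{\bf Logs -} Each agent keeps a log of its activity, links, pulls, rounded rewards and received messages. Entries are never removed. Its message is always its whole log.\\

{\bf Local beliefs -} Each agent pulls an arm in proportion to the weight that it expects the benchmark to put on that arm. Different agents may hold different beliefs. There is no forced exploration and no division of arms among agents.

\subsection{Algorithm Description}
Let $V_t^{(i)}$ be the log of agent $i$ just before the pulls of round $t$. In Algorithm \ref{alg:ps}, $\E_\mu$ refers to the process in which $(\sigma,e)\sim\mu$, the environment is $e$, and all agents run the algorithm. The definition is not circular, because the joint law of $\sigma$ and $V_t^{(i)}$ involves only the pulls of earlier rounds. If the log has probability zero or the denominator vanishes, the agent pulls arm $1$.

\begin{algorithm}[h]
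\caption{$\PS(\mu)$ (at agent $i$)}\label{alg:ps}
\begin{algorithmic}
\STATE {\bfseries Input:} prior $\mu$
\FOR{$t=1,\dots,T$}
\STATE Log own activity and links, send the log along all outgoing links, and append the logs received
\IF{active}
\STATE Pull arm $k$ with probability $\E_\mu[\sigma_t^{(i)}(k)\mid V_t^{(i)}]\big/\sum_{l}\E_\mu[\sigma_t^{(i)}(l)\mid V_t^{(i)}]$
\STATE Log the arm and a Bernoulli variable whose mean is the observed reward
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{Bayesian regret} of the algorithm is $\BR(\mu)=\E_\mu[\mathrm{Reg}(\sigma)]$.

\subsection{Regret Guarantee}
\begin{theorem}\label{thm:upper}
Fix a network model and a set $\Sigma$. Suppose that $B:\Sigma\to\mathbb R$ satisfies $\BR(\mu)\le\E_\mu[B(\sigma)]$ for every prior $\mu$. Then for every $\eta>0$ there is a prior $\mu^*$ such that
\[
R_{\PS(\mu^*)}(\sigma)\le B(\sigma)+\eta\qquad\text{for all }\sigma\in\Sigma.
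\]
\end{theorem}

\subsection{Proof Sketch (Theorem \ref{thm:upper})}
The minimax theorem would give a mixture of team policies, and the agents could implement it only with a shared secret. We instead use Brouwer's theorem to find a prior that is almost a worst case for the algorithm that uses it. For this prior, the Bayesian guarantee is a worst-case guarantee. The proof is in Appendix \ref{app:upper}.

\section{Lower Bounds}\label{sec:lower}
A prior usually gives a lower bound through the regret of the \emph{best} policy for that prior. Posterior sampling can be much worse than that policy. Its regret is nevertheless a lower bound.

\begin{theorem}\label{thm:lower}
For every network model, set $\Sigma$, policy $\A$ and prior $\mu$,
\[
\E_\mu[R_\A(\sigma)]\ge\tfrac13\,\BR(\mu).
\]
The same holds for finitely supported priors whose environments also append a \emph{hint}, a symbol from a finite set, to each log of Algorithm \ref{alg:ps} at the start of each round.
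\end{theorem}

\begin{corollary}\label{cor:main}
For every network model, horizon and set $\Sigma$,
\[
\tfrac13\sup_\mu\BR(\mu)\ \le\ R^*(\Sigma)\ \le\ \sup_\mu\BR(\mu).
\]
Moreover, for every policy $\A$ and $\eta>0$, there is a prior $\mu^*$ with $R_{\PS(\mu^*)}(\sigma)\le3R_\A(\sigma)+\eta$ for all $\sigma\in\Sigma$.
\end{corollary}
\begin{proof}
The first inequality follows from Theorem \ref{thm:lower}. The second is Theorem \ref{thm:upper} with constant $B$ and $\eta\to0$. For the last claim, take $B=3R_\A$ in Theorem \ref{thm:upper}, whose hypothesis is then Theorem \ref{thm:lower}.
\end{proof}

{\bf Remarks:}

{\bf 1. Trade-offs -} The set $\Sigma$ may contain individual and group benchmarks together, or nested classes with different numbers of clusters. So the corollary describes all achievable trade-offs between such guarantees, within a factor of three.\\

{\bf 2. Coordination -} Electing leaders, dividing the arms, blocking neighbors and signalling through pulls are all policies. None improves on posterior sampling by more than this factor.\\

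{\bf 3. Bayesian guarantees -} Read from right to left, Theorem \ref{thm:lower} bounds the Bayesian regret of decentralized Thompson sampling under every prior, including priors on i.i.d.\ Bernoulli rewards. It suffices that \emph{some} policy has a good worst-case guarantee on the same network.

\subsection{Proof Sketch (Theorem \ref{thm:lower})}
The environment runs a \emph{shadow} team of posterior samplers beside the real team. Suppose a shadow agent pulls arm $k$ with probability $p_k$ and the corresponding real agent pulls it with probability $w_k$. The environment passes on the centered shadow reward with probability $\min\{1,p_k/w_k\}$ and erases it otherwise. The pulls can then be coupled so that the real agent never learns more than its shadow, and this property survives the exchange of messages.

Erasure reduces the benchmark's advantage when $w_k>p_k$. To compensate, the environment lowers the reward of arm $k$ by a quarter of that advantage, which charges the real agent for its extra exploration. Whatever $w_k$ is, three quarters of the shadow regret remain. Rescaling rewards to $[0,1]$ costs a factor $4/9$. The proof is in Appendix \ref{app:lower}.

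\subsection{Contextual Bandits}
Suppose that all links are always present and one agent $i_t$ is active in each round. The environment chooses the arrivals adaptively, subject to $(i_1,\dots,i_T)$ lying in a given nonempty set $\mathcal S\subseteq[N]^T$. Let each $\sigma\in\Sigma$ give each agent $i$ a probability vector $\sigma^{(i)}$ over the arms. This is the adversarial contextual bandit with contexts $[N]$ and policy class $\Sigma$.

A \emph{belief process} consists of a filtration $\F_1\subseteq\dots\subseteq\F_{T+1}$ on a finite probability space, adapted distributions $\nu_t$ on $\Sigma$, an adapted sequence $(i_t)\in\mathcal S$, and $\F_{t+1}$-measurable arms $a_t$. Writing $p_t(i,k)=\sum_\sigma\nu_t(\sigma)\sigma^{(i)}(k)$, we require
\[
\PP(a_t=k\mid\F_t)=p_t(i_t,k),\qquad \E[\nu_{t+1}\mid\F_t,a_t]=\nu_t .
\]
The \emph{relative variation} of $\Sigma$ is
\[
\mathcal V(\Sigma)=\sup_{\text{belief processes}}\ \E\sum_{t=1}^T\left|\frac{p_{t+1}(i_t,a_t)}{p_t(i_t,a_t)}-1\right|.
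\]
This quantity involves neither rewards nor an optimization over learners.

\begin{theorem}\label{thm:mart}
For all $\Sigma$, $\mathcal S$ and $T$ as above, $\ \frac16\mathcal V(\Sigma)\le R^*(\Sigma)\le\frac12\mathcal V(\Sigma)$.
\end{theorem}
The proof is in Appendix \ref{app:mart}.

\section{Explicit Rates}\label{sec:rates}
We now evaluate $R^*$ for three kinds of side information, with proofs in Appendix \ref{app:rates}. The first contains both scenarios of \cite{cvss}, with $r=1$ being the context unaware one.

\begin{theorem}\label{thm:groups}
Let all agents be active in every round. Partition them into known groups of size $r$, with all links inside a group always present and any network model for the other links. Let $\Sigma$ consist of the assignments that are constant on each group and use at most $M$ arms, where $M\ge2$. Then
\[
R^*(\Sigma)=\Theta\Big(N\min\Big\{T,\sqrt{(K/r+\log K)\,T}\Big\}\Big).
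\]
\end{theorem}

Next, suppose that the agents do not know which of them will be evaluated. Call a set of partial assignments \emph{hereditary} if it is closed under removing agents from the coalition. For $q$ in its convex hull, let $m_i=\sum_kq^{(i)}(k)$ and $p_{ik}=q^{(i)}(k)/m_i$, omitting agents with $m_i=0$. Let $\varphi(v)=\min\{Tv,\sqrt{Tv}\}$.

\begin{theorem}\label{thm:coal}
Let all agents be active in every round. For every network model and every hereditary $\Sigma$,
\[
R^*(\Sigma)=\Theta\Big(\max_{q\in\mathrm{conv}(\Sigma)}\sum_im_i\sum_k\varphi\big(p_{ik}(1-p_{ik})\big)\Big),
\]
and this rate is attained without communication.
\end{theorem}

Finally, any knowledge that concerns only who shares an arm with whom gives a set of assignments that is invariant under relabeling the arms.

\begin{theorem}\label{thm:sym}
In the setting of Theorem \ref{thm:mart} with $\mathcal S=[N]^T$, let $\Sigma$ be such a set. Regard each assignment as a set of (agent, arm) pairs, and let $d$ be the VC dimension of these sets. Then $R^*(\Sigma)=\Omega(\min\{T,\sqrt{KdT}\})$ and $R^*(\Sigma)=O(\min\{T,\sqrt{KdT\log(NK)}\})$.
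\end{theorem}

{\bf Remark:} Under adaptive rewards, known peers reduce the cost of exploration from $K$ to $K/r$, and gossip with unknown peers does not change the rate. The picture is different for i.i.d.\ rewards. There, with randomly arriving agents, a central learner that does not know the $M$ clusters has regret $\widetilde O(\sqrt{M(N+K)NT})$ over $NT$ pulls \cite{luzhang}.

\begin{appendices}
\section{Related Work Revisited}\label{app:related}
Cooperative adversarial bandits have been studied with common losses and delays \cite{cgmm}, with network-averaged losses \cite{qzc}, and with dishonest agents \cite{ak}. The coalitions of \cite{ak} have equal expected rewards in every round. Ours need not, which is why Theorem \ref{thm:coal} does not conflict with their positive result. Unknown stochastic clusters are treated in \cite{lee,luzhang}, and benchmarks with few distinct arms in \cite{azizi}.

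With full information, minimax regret is characterized by martingale quantities \cite{aabr,rst}, and probability matching is exactly optimal in some expert games \cite{gps}. Theorem \ref{thm:mart} and Corollary \ref{cor:main} are bandit counterparts of these results. Making exploration costly is also the mechanism behind the lower bound in \cite{pareto}. The potentials in Lemmas \ref{lem:group} and \ref{lem:single} follow \cite{rvr,ls}. The construction in Lemma \ref{lem:tape} follows the idea of Kyle's insider \cite{kyle}, whose informed actions look like noise. The hidden index in Lemma \ref{lem:shatter} resembles the hard instances of \cite{ito,chase}.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first show that it suffices to consider environments in $\mathcal E$. Given any environment, let it round all rewards to Bernoulli variables before the pulls, in place of the agents. The rounding is conditionally independent of the pulls, so the law of the logs and the expected regret are unchanged. The logs are now functions of the configurations, the pulls and the environment's own choices. Conditioning on the environment's randomness therefore gives an element of $\mathcal E$.

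Let $f_{\sigma,e}(\mu)$ be the expected regret of $\PS(\mu)$ against $\sigma$ in the environment $e$, minus $B(\sigma)$. Then $|f_{\sigma,e}|\le F:=NKT+\max_\sigma|B(\sigma)|$, and the hypothesis states that $\langle\mu,f(\mu)\rangle\le0$.

The map $f$ is continuous on the set of priors with full support. To see this, call a function of such a prior \emph{regular} if it is continuous and either everywhere positive or identically zero. Suppose that, for each $(\sigma,e)$, the probability of each trajectory up to the pulls of round $t$ is regular. Each pulling probability of round $t$ is a ratio of two regular functions. If its denominator is identically zero, the agent pulls arm $1$. So the pulling probabilities are regular, and the claim follows by induction on $t$.

Let $u$ be the uniform prior, let $\gamma\in(0,1)$, and let $D=\{(1-\gamma)\nu+\gamma u:\nu\text{ a prior}\}$. The Euclidean projection of $\mu+f(\mu)$ onto $D$ defines a continuous map from $D$ to itself. By Brouwer's theorem it has a fixed point $\mu^*$, which satisfies $\langle\nu'-\mu^*,f(\mu^*)\rangle\le0$ for all $\nu'\in D$. Taking $\nu$ to be the point mass at $(\sigma,e)$ gives
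\[
(1-\gamma)f_{\sigma,e}(\mu^*)+\gamma\langle u,f(\mu^*)\rangle\le\langle\mu^*,f(\mu^*)\rangle\le0 .
\]
Hence $f_{\sigma,e}(\mu^*)\le\gamma F/(1-\gamma)$ for all $(\sigma,e)$. This is at most $\eta$ for small $\gamma$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{The Environment}
The environment draws $(\sigma,e)\sim\mu$. It simulates a \emph{shadow system}, in which agents with the logs of $\PS(\mu)$ interact with $e$. The \emph{real system} runs $\A$. Both systems use the same configurations, whose laws are selected by $e$. Hints are given only to shadow agents.

Fix a round and an active agent, and drop their indices. Let $V$ be the shadow agent's log, $p$ the pulling distribution that Algorithm \ref{alg:ps} prescribes for $V$, and $x\in\{0,1\}^K$ the reward vector chosen by $e$. Let $\sigma_k$ be the benchmark weights and $s=\sum_k\sigma_k$. Define the following functions of $V$, with the convention $0/0=0$:
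\[
m=\E_\mu[s\mid V],\qquad \bar x_k=\frac{\E_\mu[sx_k\mid V]}{m},\qquad \delta_k=\frac{\E_\mu[\sigma_k(x_k-\bar x_k)\mid V]}{mp_k}.
\]
Then $\bar x_k\in[0,1]$, $\delta_k\in[-1,1]$, and
\begin{equation}\label{eq:moments}
\E_\mu[\sigma_k\mid V]=mp_k,\qquad \E_\mu[s(x_k-\bar x_k)\mid V]=0,\qquad \E_\mu[\sigma_k(x_k-\bar x_k)\mid V]=mp_k\delta_k .
\end{equation}
The conditional regret of this step under $\PS(\mu)$ is $\E_\mu[\sum_k(\sigma_k-sp_k)x_k\mid V]$. By \eqref{eq:moments},
\begin{equation}\label{eq:br}
\BR(\mu)=\E_\mu\sum_{t}\sum_{i\text{ active}}m\sum_kp_k\delta_k .
\end{equation}

Let $H$ be the real agent's record and $w$ the pulling distribution that $\A$ prescribes for $H$. Put $\kappa_k=\min\{1,p_k/w_k\}$, with $\kappa_k=1$ if $w_k=0$. The environment draws independent $\beta_k\sim\mathrm{Bernoulli}(\kappa_k)$ and sets the real rewards to
\begin{equation}\label{eq:real}
X(k)=\frac59+\mathbf 1(\delta_k>0)\,\frac{4\beta_k(x_k-\bar x_k)-\delta_k}{9}\ \in[0,1].
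\end{equation}
After seeing the real pull $I$, it chooses the shadow pull $J$. If $\beta_I=1$, then $J=I$. Otherwise $J$ is drawn from $(p-w)_+/\tau$, where $\tau=\sum_k(p_k-w_k)_+=\sum_k(w_k-p_k)_+$. The second case has probability $\tau$, so it does not occur when $\tau=0$. The shadow agent logs $J$ and $x_J$. All these draws are independent across agents.

Conditionally on $\sigma$, this is an environment in the sense of Section \ref{sec:setup}. Hence the real regret satisfies
\begin{equation}\label{eq:legal}
\E[\mathrm{Reg}(\sigma)]\le\E_\mu[R_\A(\sigma)].
\end{equation}

\subsection{Intermediate Result}
\begin{lemma}\label{lem:couple}
The shadow system has the law of $\PS(\mu)$ under $\mu$. For every round and active agent, $H$ is conditionally independent of $(\sigma,x)$ given $V$.
\end{lemma}
\begin{proof}
Condition on $(\sigma,e)$ and on both systems up to the moment when the variables $\beta_k$ of a round are drawn. The triples $(I,\beta_I,J)$ of different agents are independent, and
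\[
\PP(I=J=k,\ \beta_I=1)=\min\{w_k,p_k\},\qquad
\PP(I=k,\ J=l,\ \beta_I=0)=\frac{(w_k-p_k)_+(p_l-w_l)_+}{\tau}.
\]
Summing gives $\PP(J=l)=\min\{w_l,p_l\}+(p_l-w_l)_+=p_l$. This proves the first claim.

The triple can also be sampled in the opposite order. First draw $J\sim p$. With probability $\min\{1,w_J/p_J\}$, set $I=J$ and $\beta_I=1$. Otherwise set $\beta_I=0$ and draw $I$ from $(w-p)_+/\tau$. The variables $\beta_k$ with $k\ne I$ affect no log or record. So the shadow system and the real records have the same joint law if we first generate the whole shadow system, and then generate the real records from it using an independent array $U$ of uniform variables. The array supplies the draws just described and the coins of $\A$.

In this construction, each real agent's record is at all times a function of $U$ and the corresponding shadow log. We check this by induction over the steps of each round.
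\begin{itemize}
\item The agent's activity and links appear in its shadow log.
\item A real message is a function of $U$ and the sender's record, hence of $U$ and the sender's shadow log. That log is appended to the recipient's shadow log in the same step.
\item The pair $(I,\beta_I)$ is a function of $U$, $p$, $w$ and $J$. Here $p$ is determined by $V$, $w$ is determined by $H$, and $J$ is logged.
\item By \eqref{eq:real}, $X(I)$ is determined by $V$, $I$, $\beta_I$ and, only if $\beta_I=1$, by $x_I$. In that case $x_I=x_J$ is logged.
\end{itemize}
Thus $H$ is a function of $(V,U)$. Since $U$ is independent of $(V,\sigma,x)$, the second claim follows.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:lower}}
Given the past, the real pull is independent of the variables $\beta_k$. Average the regret of one real step over both. The constant $5/9$ cancels because $\sum_k(\sigma_k-sw_k)=0$, and we obtain
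\[
\frac19\sum_{k:\delta_k>0}(\sigma_k-sw_k)\big(4\kappa_k(x_k-\bar x_k)-\delta_k\big).
\]
The quantities $p$, $w$, $\kappa$, $\bar x$ and $\delta$ are functions of $(V,H)$. By Lemma \ref{lem:couple} and \eqref{eq:moments}, the conditional expectation of this expression given $(V,H)$ is
\[
\frac m9\sum_{k:\delta_k>0}\delta_k\,(4\kappa_kp_k-p_k+w_k).
\]
If $w_k\le p_k$, the last factor is $3p_k+w_k\ge3p_k$. If $w_k>p_k$, it is
\[
\frac{4p_k^2}{w_k}-p_k+w_k=3p_k+\frac{(w_k-2p_k)^2}{w_k}\ge3p_k .
\]
So the conditional regret of the step is at least $\frac m3\sum_kp_k\delta_k$. Sum over rounds and active agents, and use \eqref{eq:br} and \eqref{eq:legal}.\qed

\section{Proof of Theorem \ref{thm:mart}}\label{app:mart}
{\bf Upper bound.} Fix a prior. The log of the active agent is equivalent to the list of all earlier arrivals, pulls and observed rewards, together with $i_t$. Let $\F_t$ be generated by this list, let $\nu_t$ be the posterior of $\sigma$ given $\F_t$, and let $a_t$ be the pull. Given $\F_t$, the pull is independent of $\sigma$ and of the reward vector $x$. So we have a belief process.

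Write $p_k=p_t(i_t,k)$ and $p'_k=p_{t+1}(i_t,k)$. On the event $a_t=k$, the reward $x_k$ is $\F_{t+1}$-measurable. The conditional regret of round $t$ is therefore
\begin{equation}\label{eq:cov}
\sum_k\E\big[(\sigma^{(i_t)}(k)-p_k)x_k\mid\F_t\big]=\sum_{k:p_k>0}\E\big[(p'_k-p_k)x_k\mid\F_t,a_t=k\big].
\end{equation}
Since $p'_k-p_k$ has conditional mean zero and $x_k\in[0,1]$, this is at most
\begin{equation}\label{eq:half}
\frac12\sum_{k:p_k>0}\E\big[|p'_k-p_k|\ \big|\ \F_t,a_t=k\big]=\frac12\,\E\Big[\big|p'_{a_t}/p_{a_t}-1\big|\ \Big|\ \F_t\Big].
\end{equation}
Hence $\BR(\mu)\le\mathcal V(\Sigma)/2$, and Corollary \ref{cor:main} applies.\\

{\bf Lower bound.} Take a belief process and extend it by drawing $\sigma\sim\nu_{T+1}$. The conditional law of $\sigma$ given $(\F_t,a_t)$ is $\nu_t$, so $a_t$ is independent of $\sigma$ given $\F_t$.

We build a prior with hints. Draw $\sigma$ and an atom of $\F_1$ from their joint law. At an atom $\omega$ of $\F_t$, the environment activates $i_t$ and gives $\omega$ as a hint. For each $k$ with $p_k>0$, it draws an atom $\omega^k$ of $\F_{t+1}$ from the conditional law given $\sigma$, $\omega$ and $a_t=k$. It sets $x_k=1$ if $p'_k>p_k$ on $\omega^k$, and sets all other rewards to $0$. If arm $k$ is pulled, it moves to $\omega^k$. These finitely many draws can be made in advance, so the prior is finitely supported.

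By induction on $t$, Algorithm \ref{alg:ps} has posterior $\nu_t$ in round $t$, and $\sigma$ and the atoms have the same joint law as in the extended belief process. By the choice of $x_k$, the quantities \eqref{eq:cov} and \eqref{eq:half} are equal. So the Bayesian regret is half the relative variation of the process, and Theorem \ref{thm:lower} gives $R^*(\Sigma)\ge\mathcal V(\Sigma)/6$.\qed

\section{Proofs of Explicit Rates}\label{app:rates}
\subsection{Intermediate Results}
The first two lemmas bound Bayesian regret.

\begin{lemma}\label{lem:group}
Let $r$ agents be always active and fully linked, and let $\Sigma$ consist of the $K$ constant assignments. Then $\BR(\mu)\le2\sqrt{2rKT}+2r\sqrt{T\log K}$ for every prior.
\end{lemma}
\begin{proof}
Let $z$ be the benchmark arm. Condition on the common history before a round, and let $p$ be the posterior of $z$ and $\bar x^{(i)}_k$ the mean of the reward $x_k^{(i)}$. Let $Q$ be the law of the round's pulls and observed rewards. For $p_k>0$, let $P_k$ be this law given also $z=k$, and let $h_k^2=\sum(\sqrt{P_k}-\sqrt Q)^2$, where the sum is over outcomes. Put
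\[
Y_k=\sum_i\mathbf 1(I^{(i)}=k)\,(x_k^{(i)}-\bar x_k^{(i)}).
\]
Then $\E_QY_k=0$, and the conditional group regret is $\sum_k\E_{P_k}Y_k$. Under both laws, $|Y_k|$ is at most a $\mathrm{Binomial}(r,p_k)$ variable, so its second moment is at most $rp_k+r^2p_k^2$. By Cauchy--Schwarz,
\[
\E_{P_k}Y_k=\sum Y_k(\sqrt{P_k}+\sqrt Q)(\sqrt{P_k}-\sqrt Q)\le2h_k(\sqrt{rp_k}+rp_k).
\]
The next posterior is $p'_k=p_kP_k/Q$, so $\E_Q\sqrt{p'_k}=\sqrt{p_k}\,(1-h_k^2/2)$. Telescoping gives $\E\sum_{t,k}\sqrt{p_k}\,h_k^2\le2\sqrt K$. Also $\sum_kp_kh_k^2\le\sum_kp_k\mathrm{KL}(P_k\|Q)$, which is the expected decrease in the entropy of $p$. So $\E\sum_{t,k}p_kh_k^2\le\log K$. Since $\sum_k\sqrt{p_k}\le\sqrt K$, Cauchy--Schwarz gives $\E\sum_{t,k}\sqrt{p_k}\,h_k\le\sqrt{2KT}$ and $\E\sum_{t,k}p_kh_k\le\sqrt{T\log K}$.
\end{proof}

\begin{lemma}\label{lem:single}
Let all agents be always active, with no links, and let $\Sigma$ consist of partial assignments. Define $m_i$ and $p_{ik}$ from $q=\E_\mu[\sigma]$ as in Section \ref{sec:rates}. Then $\BR(\mu)\le\sqrt2\sum_im_i\sum_k\varphi(p_{ik}(1-p_{ik}))$.
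\end{lemma}
\begin{proof}
Fix $i$ and $k$, and condition throughout on the event, of probability $m_i$, that $i$ is in the coalition. Let $\pi_t$ be the posterior probability, given the log of $i$, that its assigned arm is $k$. This is also its probability of pulling $k$. Let $v_t=\pi_t(1-\pi_t)$. Let $D_t$ be the posterior mean of $x_k$ given that the assigned arm is $k$, minus that given that it is not, with $D_t=0$ if $v_t=0$. The conditional regret is a sum over arms of covariances, as on the left of \eqref{eq:cov}, and arm $k$ contributes $v_tD_t$.

By Bayes' rule, the conditional mean of $\sqrt{v_{t+1}}$ is $\sqrt{v_t}\sum\sqrt{PP'}$, where $P$ and $P'$ are the laws of the pull and its reward under the two hypotheses. For two Bernoulli laws whose means differ by $D_t$, the corresponding sum is at most $\sqrt{1-D_t^2}$. Hence $\sum\sqrt{PP'}\le1-\pi_tD_t^2/2$. It follows that $\E\sqrt{v_t}\le\sqrt{v_1}$ and $\E\sum_t\pi_t\sqrt{v_t}D_t^2\le2\sqrt{v_1}$. As $v_t\le\pi_t$,
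\[
\E\sum_tv_tD_t\le\Big(\E\sum_t\sqrt{v_t}\Big)^{1/2}\Big(\E\sum_tv_t^{3/2}D_t^2\Big)^{1/2}\le\sqrt{2Tv_1}.
\]
The left side is also at most $Tv_1$, because $\E v_t\le v_1$. Finally, $v_1=p_{ik}(1-p_{ik})$.
\end{proof}

The lower bounds use rewards that are refreshed only when they are observed. A \emph{tape} with parameter $\Delta\in(0,\frac12]$ is a sequence $y_1,\dots,y_T$ of independent fair bits. Set $L_0=1$. The tape is \emph{live} after $n$ entries if $L_n\in[\frac12,2]$. In that case $L_{n+1}=L_n(1+\Delta(2y_{n+1}-1))$, and otherwise $L_{n+1}=L_n$. Thus $L_n\in[\frac14,3]$. The tape has a hidden bit $b$ with $\PP(b=1\mid y_1,\dots,y_T)=L_T/4$.

We attach independent tapes to arms of agents or of groups of agents. The reward of such an arm is the first unread entry of its tape. That entry is read at the end of a round in which the arm is pulled.

\begin{lemma}\label{lem:tape}
Under any policy, let $\F$ be generated by all records just before the pulls of a round. For a given tape, let $n$ be the number of entries read, $L=L_n$ and $y=y_{n+1}$. Given $\F$, the tapes with their hidden bits are independent of each other, and
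\[
\E[y\mid\F]=\tfrac12,\qquad \E[b\mid\F]=\tfrac L4,\qquad \E[b(y-\tfrac12)\mid\F]=\tfrac{L\Delta}8\mathbf 1(\text{live})\ge\tfrac\Delta{16}\mathbf 1(\text{live}).
\]
Moreover, $\PP(\text{not live})\le16\Delta^2\,\E[n]$.
\end{lemma}
\begin{proof}
The records depend on the tapes only through the entries read, so the unread entries remain independent fair bits. The three identities follow because $(L_n)$ is a martingale. Its increments are at most $2\Delta$ in absolute value, so $\E(L-1)^2\le4\Delta^2\E[n]$. A tape that is not live has $|L-1|>\frac12$, and Chebyshev's inequality gives the last claim.
\end{proof}

\begin{lemma}\label{lem:shatter}
Let $C_1,\dots,C_d$ be disjoint sets of $r$ agents. Suppose the environment can fix a schedule in which, for each $j$, the agents of $C_j$ are active together in $T'$ rounds. For each $j$, let $k_{j,1},\dots,k_{j,Z}$ be distinct arms. Suppose that for every $z\in[Z]$ and $b\in\{0,1\}^d$, some assignment in $\Sigma$ gives $k_{j,z}$ to all agents of $C_j$ when $b_j=1$ and to none of them when $b_j=0$. Then
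\[
R^*(\Sigma)\ge\frac{drT'\Delta}{32},\qquad\text{where }\Delta=\min\Big\{\frac12,\sqrt{\frac{Z}{32rT'}}\Big\}.
\]
\end{lemma}
\begin{proof}
For each $j$ and each arm, use one tape with parameter $\Delta$, shared by $C_j$ in its $T'$ rounds. Set all other rewards to $\frac12$. Every pull then has expected reward $\frac12$. Draw $z$ uniformly and independently, let $b_j$ be the hidden bit of tape $(j,k_{j,z})$, and let $\sigma$ be the corresponding assignment.

Consider an agent of $C_j$ in one of its rounds. Given $z$ and $\F$, the assignment is independent of the tapes $(j,k)$ with $k\ne k_{j,z}$. So the expected reward of the assigned arm exceeds $\frac12$ by $\E[b_j(y-\frac12)]$, where $y$ is the current entry of tape $(j,k_{j,z})$. By Lemma \ref{lem:tape}, this is at least $\Delta/16$ times the probability that this tape is live. The set $C_j$ reads at most $rT'$ entries in total, independently of $z$. So that probability is at least $1-16\Delta^2rT'/Z\ge\frac12$. Summing gives expected regret at least $drT'\Delta/32$. Conditioning on a suitable value of $\sigma$ gives a fixed benchmark and an environment with at least this regret.
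\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:groups}}
For the upper bound, let each group ignore the others and use the policy given by Theorem \ref{thm:upper} and Lemma \ref{lem:group}. Summing over the $N/r$ groups gives $R^*\le2N\sqrt{2KT/r}+2N\sqrt{T\log K}$. Also $R^*\le NT$.

For the lower bound, apply Lemma \ref{lem:shatter} to the $N/r$ groups with $T'=T$, $Z=K-1$ and $k_{j,z}=z+1$. Groups with $b_j=0$ are assigned arm $1$, so at most two arms are used. This gives $R^*=\Omega(N\min\{T,\sqrt{KT/r}\})$.

The remaining term comes from a standard full-information construction. Let $h=\min\{T,\lfloor\log_2K\rfloor\}$, and label the arms by strings in $\{0,1\}^h$ so that every string is used. Take $h$ blocks of $\lfloor T/h\rfloor$ rounds, with zero rewards in leftover rounds. In each round of block $j$, toss one fair coin and give every agent reward $1$ on the arms whose $j$th bit equals the coin, and $0$ on the others. Every pull in a block has mean $\frac12$. By Khintchine's inequality, the best arm beats this by at least $\frac h2\sqrt{\lfloor T/h\rfloor/2}\ge\frac14\sqrt{hT}$ per agent in expectation. Conditioning on the coins fixes the benchmark, so $R^*=\Omega(N\min\{T,\sqrt{T\log K}\})$. The larger of the two lower bounds has the stated order.\qed

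\subsection{Completing the proof of Theorem \ref{thm:coal}}
The upper bound is Theorem \ref{thm:upper} for the network without links, together with Lemma \ref{lem:single}. The resulting policy can be run on any network.

For the lower bound, fix $q\in\mathrm{conv}(\Sigma)$ and draw $\rho\in\Sigma$ with mean $q$. Independently, give each pair $(i,k)$ a tape with parameter $\Delta_{ik}=\min\{\frac12,(384\,p_{ik}T)^{-1/2}\}$ and hidden bit $b_{ik}$, taking $\Delta_{ik}=\frac12$ if $q^{(i)}(k)=0$. Put $\sigma^{(i)}(k)=\rho^{(i)}(k)\,b_{ik}$. Since $\Sigma$ is hereditary, $\sigma\in\Sigma$. Fixing any rule for selecting the configuration laws, we obtain a prior $\mu$. By Theorem \ref{thm:lower}, it suffices to bound $\BR(\mu)$ from below.

Fix an agent with $m_i>0$ and drop the index $i$. The variable $\rho$ is independent of the tapes and of $\F$. So $\E[\sigma_k\mid\F]=mp_kL_k/4$, which is a function of the agent's own log. The agent therefore pulls $k$ with probability $\hat p_k=p_kL_k/\sum_lp_lL_l$. Since $L_l\in[\frac14,3]$, we have $\hat p_k\le12p_k$ and $1-\hat p_k\ge(1-p_k)/12$. By Lemma \ref{lem:tape}, in each round tape $k$ is live with probability at least $1-192\Delta_k^2p_kT\ge\frac12$.

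For $l\ne k$, the variables $\sigma_l$ and $x_k$ are independent given $\F$. So the conditional regret of a round is
\[
\sum_k(1-\hat p_k)\,\E[\sigma_k(x_k-\tfrac12)\mid\F]\ \ge\ \sum_k\frac{1-p_k}{12}\cdot\frac{mp_k\Delta_k}{16}\,\mathbf 1(\text{tape $k$ is live}).
\]
With $v_k=p_k(1-p_k)$, the agent's Bayesian regret is thus at least $\frac m{384}\sum_kTv_k\Delta_k$. If $p_k\le\frac12$, then $p_k\le2v_k$, so $Tv_k\Delta_k=\Omega(\varphi(v_k))$. At most one arm has $p_k>\frac12$. For that arm $v_k\le2\sum_{l\ne k}v_l$, so $\varphi(v_k)\le2\sum_{l\ne k}\varphi(v_l)$, because $\varphi$ is increasing and subadditive. Hence the agent's Bayesian regret is $\Omega(m\sum_k\varphi(v_k))$. Sum over agents and maximize over $q$.\qed

\subsection{Completing the proof of Theorem \ref{thm:sym}}
EXP4 has expected regret $O(\sqrt{KT\log(|\Sigma|+1)})$ against each fixed member of $\Sigma$, for adaptively chosen contexts and rewards \cite{exp4}. Sauer's lemma gives $|\Sigma|\le(NK+1)^d$. Together with $R^*\le T$, this proves the upper bound.

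For the lower bound, note that $d\ge1$ by symmetry. Let $d'=\min\{d,T\}$, and take a shattered set of pairs $(i_1,k_1),\dots,(i_{d'},k_{d'})$. The agents $i_j$ are distinct, because some assignment contains all these pairs. By symmetry, shifting every $k_j$ by $z$ modulo $K$ gives another shattered set. Activate each $i_j$ in $T'=\lfloor T/d'\rfloor$ rounds, and apply Lemma \ref{lem:shatter} with $r=1$ and $Z=K$. Since $d'T'\ge T/2$, we obtain $R^*=\Omega(\min\{T,\sqrt{Kd'T}\})=\Omega(\min\{T,\sqrt{KdT}\})$.\qed
\end{appendices}
\end{document}
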